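# The Price of a Lipschitz Constraint: Tight Approximation Rates for 1-Lipschitz ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a ReLU network must be to approximate a smooth 1-Lipschitz function on $[0,1]^d$ when the network must itself be 1-Lipschitz. Without this requirement, $\tilde\Theta(\varepsilon^{-d/(2s)})$ parameters are necessary and sufficient for error $\varepsilon$ at smoothness $s$. Existing methods that enforce it lose a polynomial factor whenever $s>2$. We show that the unconstrained size suffices, up to logarithmic factors, for every $s\ge1$, every balance of width and depth, and every $\ell_p$ norm with $1\le p\le2$. The same holds for coordinatewise monotonicity. For $s\le2$ it holds for vector-valued maps whose Jacobian is confined to any convex body.

## 1 Introduction

The approximation power of deep ReLU networks on smooth functions is well understood. A function of smoothness $s$ on $[0,1]^d$ can be approximated to error $\varepsilon$ with width $W$ and depth $L$ once $WL\approx\varepsilon^{-d/(2s)}$, and this is optimal up to logarithms [Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Lu et al., 2021]. Narrow networks thus need only about $\varepsilon^{-d/(2s)}$ parameters, the square root of what splines need.

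Many applications also require the network to obey a hard constraint that the target obeys. A critic gives a valid lower bound on a Wasserstein distance when it is 1-Lipschitz. Convergence guarantees for iterated denoisers assume nonexpansiveness, and scoring models may be required to be monotone. This leads to the problem of **constrained approximation**:

> Can a network attain the optimal rate while having a Lipschitz constant no larger than that of its target?

Controlling the Lipschitz constant up to a factor does not answer this question. Dividing a $(1+\theta)$-Lipschitz network by $1+\theta$ adds an error of order $\theta$, so we can only afford $\theta=O(\varepsilon)$.

### 1.1 What Was Known Before?

**Existing lower bounds.** VC-dimension arguments give $\Omega(\varepsilon^{-d/(2s)})$ parameters [Yarotsky, 2017]. They do not use the constraint, so they leave open whether it has an additional cost.

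**Existing upper bounds.** Anil et al. [2019] prove a universality theorem for 1-Lipschitz networks, and Tanielian et al. [2021] give size bounds. Hong and Kratsios [2024] preserve the $\ell_1$-Lipschitz constant exactly with $O(\varepsilon^{-d})$ nonzero parameters; see also Hong et al. [2026]. Other work obtains near-optimal rates with a Lipschitz constant that is bounded but may exceed the target's [Gao et al., 2024; Shi et al., 2026].

Two routine deductions give better exact bounds. First, one can approximate in $W^{1,\infty}$ [Gühring et al., 2020; Yang et al., 2023] and rescale, which gives up one order of smoothness. Second, one can begin by averaging the target against a positive kernel. Away from the boundary this preserves the constraint, but it is accurate only to second order. Even ignoring boundary effects and factors $\varepsilon^{-o(1)}$, these methods need

$$
\varepsilon^{-d/(2s^*)}\ \text{ parameters},\qquad
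s^*=\begin{cases}s & 1\le s\le2,\\ 2 & 2<s\le3,\\ s-1 & s>3.\end{cases}\tag{1}
$$

### 1.2 Summary of Results

- **Lipschitz constraints.** For scalar targets and every $\ell_p$ norm with $1\le p\le2$, we replace $s^*$ in (1) by $s$. This matches the lower bound. For example, at $s=3$ the size drops from $\varepsilon^{-d/4}$ to $\tilde O(\varepsilon^{-d/6})$.
- **Monotonicity.** The same size suffices to keep each partial derivative in a prescribed interval.
- **General convex constraints.** For $s\le2$, we attain (1) up to logarithms on the closed cube, for any convex body of Jacobians. This includes nonexpansive maps between arbitrary finite-dimensional normed spaces.

The first item is the main contribution. It rests on a formula that rebuilds a Lipschitz function from $O(\log(1/\varepsilon))$ distance-like functions, each of which can be evaluated by convex minimization.

## 2 Preliminaries

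### 2.1 Notation

Let $\Omega=[0,1]^d$ and $t_+=\max\{t,0\}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\mathbb B$ for its unit ball, and $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$.

Constants, including those in $O(\cdot)$, may depend on the parameters $d,m,s,B,K$ below. They never depend on $f,\varepsilon,W,L$. The notation $\tilde O(\cdot)$ also hides a constant power of $\log(1/\varepsilon)$.

### 2.2 Targets and Constraints

For $s\ge1$, put $k=\lceil s\rceil-1$. The Hölder norm $\|f\|_{(s)}$ is the maximum of the supremum norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Thus $s=1$ means Lipschitz, and $s=2$ means Lipschitz gradient.

**Definition 2.1.** Let $K\subset\mathbb R^{m\times d}$ be compact and convex with nonempty interior. A Lipschitz map $f:\Omega\to\mathbb R^m$ is *$K$-admissible* if $Df\in K$ almost everywhere. We write $\mathcal F_{s,B,K}$ for the $K$-admissible maps with $\|f\|_{(s)}\le B$.

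When $m=1$ and $K$ is the dual unit ball of a norm, admissible means 1-Lipschitz in that norm.

### 2.3 ReLU Networks

A network alternates affine maps with the coordinatewise map $t\mapsto t_+$. Its depth is its number of hidden layers, and its width is the size of the largest one. A network of width $W$ and depth $L$ has $O(W^2L)$ parameters. Weights are unrestricted: the constraint concerns the function computed, not the individual layers.

### 2.4 Why a Violation of Order $\varepsilon$ Is Harmless

Fix $A_0$ and $r_0>0$ with $A_0+r_0\mathbb B\subset K$. Suppose that $f\in\mathcal F_{s,B,K}$ and that a network $g$ satisfies

$$
\|g-f\|_\Omega\le C\varepsilon,\qquad Dg\in K+C\varepsilon\mathbb B\quad\text{a.e. on }\Omega.\tag{2}
$$

Put $\theta=C\varepsilon/(r_0+C\varepsilon)$ and $g'(x)=(1-\theta)g(x)+\theta A_0x$. Since $(1-\theta)C\varepsilon=\theta r_0$,

$$
Dg'\in(1-\theta)K+\theta(A_0+r_0\mathbb B)\subset K.
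$$

Also $\|g'-f\|_\Omega=O(\varepsilon)$, and $g'$ needs only $O(1)$ extra width. After dividing $\varepsilon$ by a constant, it therefore suffices to prove (2).

## 3 Necessary Size for Constrained Approximation

The usual lower bound applies to the constrained class. We record it for comparison and give the standard proof in Appendix A.

**Proposition 3.1.** Suppose $\|x\mapsto A_0x\|_{(s)}<B$, and let $\varepsilon$ be sufficiently small. Suppose an architecture of width $W$ and depth $L$, with $N$ parameters, can approximate every $f\in\mathcal F_{s,B,K}$ to error $\varepsilon$. Then

$$
W^2L^2\log(2WL)\ge c\,\varepsilon^{-d/s}\qquad\text{and}\qquad N\ge c\,\varepsilon^{-d/(2s)}.
$$

For Lipschitz constraints we may take $A_0=0$, so the first hypothesis is automatic.

## 4 Sufficient Size for Constrained Approximation

**Theorem 4.1.** Assume one of the following.

1. $1\le s\le2$, and $m$ and $K$ are arbitrary.
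2. $s\ge1$, $m=1$, and $K=\prod_{i=1}^d[\alpha_i,\beta_i]$.
3. $s\ge1$, $m=1$, and $K$ is the dual unit ball of $\ell_p$ with $1<p\le2$.

Let $f\in\mathcal F_{s,B,K}$ and $\varepsilon\in(0,1/2)$, and let $W,L$ be positive integers with $WL\ge\varepsilon^{-d/(2s)}$. Then there is a $K$-admissible ReLU network $g$ of width $\tilde O(W)$ and depth $\tilde O(L)$ with $\|g-f\|_\Omega\le\varepsilon$.

Section 5 outlines the proof, and Appendix B gives it in full.

**Tightness.** Taking $W=1$ gives $\tilde O(\varepsilon^{-d/(2s)})$ parameters. Both this count and the width–depth trade-off match Proposition 3.1 up to logarithms.

**Lipschitz and monotone networks.** Case 2 with $K=[-1,1]^d$ is the $\ell_1$-Lipschitz constraint, so cases 2 and 3 together cover $1\le p\le2$. Clipping each input coordinate to $[0,1]$ makes these networks 1-Lipschitz on all of $\mathbb R^d$. Choosing $\alpha_i=0$ in case 2 imposes monotonicity in coordinate $i$.

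**Learning under the constraint.** The networks are small enough to give the minimax regression rate of Stone [1982], up to logarithms.

**Corollary 4.2.** Let $1\le p\le2$. Suppose $X\in\Omega$, $|Y|\le B$, and $f(x)=\mathbb E[Y\mid X=x]$ is 1-Lipschitz in $\ell_p$ with $\|f\|_{(s)}\le B$. Given $n$ independent samples, put $\varepsilon=n^{-s/(2s+d)}$ and choose $WL=\Theta(\varepsilon^{-d/(2s)})$. Let $\hat f$ be a least-squares estimator over the 1-Lipschitz networks of the size in Theorem 4.1, truncated to $[-B,B]$. Then $\hat f$ is 1-Lipschitz and

$$
\mathbb E\,|\hat f(X)-f(X)|^2=\tilde O\big(n^{-2s/(2s+d)}\big).
$$

## 5 Key Proof Ideas

### 5.1 A Local Repair Suffices

Put $h=\varepsilon^{1/s}$. A table of $\tilde O(h^{-d})$ bits describes a smooth function $P$ within $O(\varepsilon)$ of $f$. However, the gradient of $P$ may violate the constraint by order $h^{s-1}$, far more than $\varepsilon$.

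The formula $\min_z\{P(z)+\|x-z\|\}$ of McShane [1934] repairs this violation. But it is a nonconvex problem, and its minimizer can lie far from $x$. Bit extraction [Bartlett et al., 1998] lets a network of optimal size read the table $\tilde O(1)$ times. We therefore want a repair that can be evaluated at any point from that many reads.

### 5.2 Proof Sketch for Case 3

**Folding the range.** Suppose $|P|\le a_0$, put $a_j=2^{-j}a_0$, and define

$$
u_0=P,\qquad u_{j+1}=|u_j|-a_{j+1}.\tag{3}
$$

This is the familiar tent-map iteration [Telgarsky, 2016], whose signs form a Gray code of $P(x)$. Write $\operatorname{clip}(y,r)=\max\{-r,\min\{y,r\}\}$. We undo a fold by setting

$$
v_j=\operatorname{clip}(D_j,\ v_{j+1}+a_{j+1}).
$$

Here $D_j$ need not approximate $u_j$. It only needs the right sign and a magnitude of at least $|u_j|-O(\varepsilon)$, because clipping removes any excess. The signed distance to $\{u_j=0\}$ has both properties, and it is exactly 1-Lipschitz even though $P$ is not. Clipping preserves that constant and does not accumulate error.

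**Making distances computable.** We replace the distance to $\{P\le t\}$ by

$$
\Big(\min_{z\in\Omega}\big\{\|x-z\|_p^2+2\lambda(P(z)-t)_+\big\}\Big)^{1/2}.
$$

This is the square root of an envelope in the sense of Moreau [1965], and it is still 1-Lipschitz. For a small constant $\lambda$ the objective is convex, so $\tilde O(1)$ evaluations of $P$ determine its minimum. The replacement works at all scales below $\lambda$. Only $O(1)$ folds lie above that scale, and there we can afford to double the error at each step.

### 5.3 Proof Sketch for Cases 1 and 2

For $s\le2$ we average $f$ against a Gaussian in logistic coordinates, which keeps the averaging inside the cube. For boxes we apply a dyadic local filter in each coordinate. Such filters come from work on local property reconstruction [Saks and Seshadhri, 2010; Jha and Raskhodnikova, 2013].

In every case, we turn computed values into a network by exact piecewise linear interpolation on a very fine grid. The grid costs only polylogarithmically in its resolution, because its values are computed rather than stored.

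## 6 Conclusion

Exact $\ell_p$-Lipschitz constraints with $1\le p\le2$, and exact monotonicity constraints, leave the optimal approximation exponent of scalar ReLU networks unchanged at every smoothness $s\ge1$.

For $s>2$, our results do not cover $\ell_p$ with $p>2$ or vector-valued nonexpansive maps. We also have not optimized the logarithmic factors, whose exponents grow with $d$.

## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
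- Y. Gao, J. Huang, Y. Jiao, S. Zheng. Convergence of continuous normalizing flows for learning probability distributions. Preprint, 2024.
- I. Gühring, G. Kutyniok, P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Anal. Appl.*, 2020.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- R. Hong, H. Ghoukasian, A. Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. arXiv:2609.03129, 2026.
- R. Hong, A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.
- M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. NeurIPS, 2025.
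- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- E. McShane. Extension of range of functions. *Bull. AMS*, 1934.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. SMF*, 1965.
- M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.
- J. Shi, Z. Chen, J. Huang, H. Wang. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979, 2026.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- U. Tanielian, M. Sangnier, G. Biau. Approximating Lipschitz continuous functions with GroupSort neural networks. AISTATS, 2021.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- Y. Yang, H. Yang, Y. Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. NeurIPS, 2023.
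- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
- D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. NeurIPS, 2020.

## Appendix A. Proof for Section 3

Fix a smooth function $\psi$, compactly supported in $(0,1)^d$ and equal to 1 at its center. Put $n=\lfloor c_0\varepsilon^{-1/s}\rfloor$. For signs $y_k$, consider

$$
f_y(x)=A_0x+2\varepsilon\sum_{k\in\{0,\dots,n-1\}^d}y_k\,\psi(nx-k)\,e_1.
$$

The second term has Hölder norm $O(\varepsilon n^s)=O(c_0^s)$. Hence $f_y\in\mathcal F_{s,B,K}$ when $c_0$ is small. The first outputs of networks approximating these functions pseudo-shatter the $n^d$ cell centers.

The pseudodimension of a ReLU architecture is $O(NL\log N)$ and also $O(N^2)$ [Bartlett et al., 2019]. Since $N=O(W^2L)$, both bounds follow. ∎

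## Appendix B. Proofs for Section 4

We may assume that $\varepsilon$ is below a small constant. Throughout, $h=\varepsilon^{1/s}$, so $W^2L^2\ge h^{-d}$, and $\xi$ is a standard Gaussian vector in $\mathbb R^d$. We use the following terms.

- A network is *small* if it has width $\tilde O(W)$ and depth $\tilde O(L)$. Combining $\tilde O(1)$ small networks in series or in parallel gives a small network.
- A *decoder* is a Boolean circuit of size $\tilde O(1)$ whose gates may also read a bit, at a computed address, from a fixed table of $\tilde O(h^{-d})$ bits. The circuit and table may depend on $f$ and $\varepsilon$.
- A function $G$ is *decodable* if the following holds for every constant $A$, with $b=\lceil A\log_2(1/\varepsilon)\rceil$. Some decoder evaluates $G$ to accuracy $2^{-b}$, in fixed-point binary, at all points of its domain in $2^{-b}\mathbb Z^d$. Hidden constants may depend on $A$.
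- A function $G$ on $\Omega$ is *regular* if, for some constants $C,\gamma>0$,
$$|G(y)-G(x)-DG(x)(y-x)|\le\varepsilon^{-C}|y-x|^{1+\gamma}$$
for all interior $x$ and all $y\in\Omega$ with $|y-x|\le\varepsilon^C$.

Arithmetic, logarithms and fixed powers can be evaluated to $O(\log(1/\varepsilon))$ bits by circuits of size $\tilde O(1)$. Real constants are hard-wired to that precision. Every function we decode is $\varepsilon^{-O(1)}$-Lipschitz, so rounding its argument only requires a larger $A$.

The three constructions share the following tools, proved in Section B.4.

**Lemma B.1 (Gaussian averages).** Let $F:\mathbb R^d\to\mathbb R^m$ be measurable with $|F|=O(1)$, and let $h\le\tau=O(h)$. Then $H(w)=\mathbb EF(w+\tau\xi)$ is decodable on $[-R,R]^d$ for any $R=O(\log(1/\varepsilon))$. Its first and second derivatives are $O(h^{-2})$.

**Lemma B.2 (Unconstrained approximant).** Let $f$ be scalar with $\|f\|_{(s)}\le B$. There is a smooth $O(1)$-Lipschitz function $P$ on $\mathbb R^d$, regular and decodable on $\Omega$, with $\|P-f\|_\Omega\le\eta$. Here $\eta=C_1\varepsilon$ for a constant $C_1\ge1$. If $s\ge2$, the Hessian of $P$ has operator norm at most a constant $\Gamma\ge1$.

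The *Kuhn triangulation* divides each grid cube into $d!$ simplices according to the order of the local coordinates. On each simplex, the $i$-th partial derivative of the piecewise linear interpolant is a difference quotient along a grid edge in direction $i$.

**Lemma B.3 (From decoders to networks).**

(a) Let $\delta=2^{-b}$ with $b=O(\log(1/\varepsilon))$. The Kuhn interpolant of the values output by a decoder on $\Omega\cap\delta\mathbb Z^d$ is computed exactly on $\Omega$ by a small network.

(b) If $G$ is regular and decodable, some small network $g$ satisfies $\|g-G\|_\Omega\le\varepsilon$ and $|Dg-DG|\le\varepsilon$ almost everywhere on $\Omega$.

### B.1 General Convex Constraints (Case 1)

Let $S(w)=1/(1+e^{-w})$, applied coordinatewise. For $x=S(w)\in(0,1)^d$, put

$$
X=S(w+h\xi),\qquad G_0(x)=\mathbb Ef(X).
$$

**Stage I (Values).** We have $X_i-x_i=S'(w_i)h\xi_i+O(h^2\xi_i^2)$ and $|X-x|\le h|\xi|$. For $s=1$ this gives $|G_0(x)-f(x)|=O(h)$. For $1<s\le2$, Taylor's theorem gives

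$$
|G_0(x)-f(x)|=O\big(|\mathbb E(X-x)|+\mathbb E|X-x|^s\big)=O(h^s).
$$

**Stage II (Derivatives).** Differentiation gives

$$
\partial_iG_0(x)=\mathbb E[\partial_if(X)R_i],\qquad R_i=\frac{S'(w_i+h\xi_i)}{S'(w_i)}.
$$

Since $|S''|\le S'$ and $|S'''|\le S'$,

$$
R_i=1+c_ih\xi_i+O(h^2\xi_i^2e^{|\xi_i|}),
$$

where $c_i$ is deterministic and $|c_i|\le1$.

We claim that $\mathbb E[\partial_if(X)\xi_i]=O(h^{s-1})$. This is immediate for $s=1$. For $s>1$, let $X'$ be $X$ with its $i$-th coordinate replaced by $x_i$. Then $X'$ is independent of $\xi_i$, and $|\partial_if(X)-\partial_if(X')|=O(|h\xi_i|^{s-1})$, which proves the claim.

It follows that $DG_0(x)=\mathbb E\,Df(X)+O(\varepsilon)$. The expectation lies in $K$, because $X$ has a density and $K$ is closed and convex.

**Stage III (Realization).** Set $G(x)=G_0(\varepsilon\mathbf 1+(1-2\varepsilon)x)$. By Stages I and II, $G$ satisfies both bounds in (2).

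On $[\varepsilon,1-\varepsilon]$, the function $S^{-1}$ is $O(\log(1/\varepsilon))$ and its first two derivatives are $O(\varepsilon^{-2})$. Lemma B.1 applied to $f\circ S$ therefore shows that $G$ is regular and decodable. Lemma B.3(b) gives a small network satisfying (2). ∎

### B.2 Coordinatewise Constraints (Case 2)

Choose $\delta=2^{-b}\in(\varepsilon/2,\varepsilon]$.

**Stage I (A filter on a line).** Fix an interval $I=[\alpha,\beta]$. For a function $u$ on $[0,1]\cap\delta\mathbb Z$, define $Tu$ as follows. Set $Tu(0)=u(0)$, and let $Tu(1)$ be the projection of $u(1)$ onto $Tu(0)+I$. Given the values at the endpoints of a dyadic interval $[c-\ell,c+\ell]$, let $Tu(c)$ be the projection of $u(c)$ onto

$$
\big(Tu(c-\ell)+\ell I\big)\cap\big(Tu(c+\ell)-\ell I\big).
$$

Inductively, the endpoint difference lies in $2\ell I$, so this intersection contains the average of the endpoint values. Thus $T$ is well defined, and all difference quotients of $Tu$ lie in $I$. If $u$ already has this property, then $Tu=u$.

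Each value of $Tu$ is computed from $O(b)$ values of $u$ using $O(b)$ minima, maxima and additions of constants. In particular, $T$ preserves order and commutes with adding constants. Hence

$$
c_1\le u'-u\le c_2\quad\Longrightarrow\quad c_1\le Tu'-Tu\le c_2.\tag{4}
$$

**Stage II (All coordinates).** Let $T_i$ apply this filter, with $I=[\alpha_i,\beta_i]$, to every grid line in direction $i$. Put $u=T_d\cdots T_1P$, with $P$ from Lemma B.2.

Applying (4) to adjacent parallel lines shows that $T_i$ preserves the constraints already enforced in other directions. So $u$ satisfies all $d$ constraints on the grid. Each $T_i$ fixes $f$, so (4) also gives $|u-f|\le\eta$ there.

**Stage III (Realization).** A value of $u$ takes $O(b^d)$ operations and evaluations of $P$. Each operation is nonexpansive in the maximum norm, so a decoder computes $u$ to accuracy $\delta\varepsilon$.

The Kuhn interpolant of its output is within $O(\varepsilon)$ of $f$, and its $i$-th partial derivative is within $2\varepsilon$ of $[\alpha_i,\beta_i]$. Lemma B.3(a) now gives (2). ∎

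### B.3 Lipschitz Constraints in $\ell_p$ (Case 3)

By case 1 we may assume $s>2$. Take $P,\eta,\Gamma$ from Lemma B.2. Since $f$ is 1-Lipschitz,

$$
|P(x)-P(z)|\le\|x-z\|_p+2\eta\qquad(x,z\in\Omega).\tag{5}
$$

Lipschitz constants in this section refer to $\ell_p$.

**Stage I (Distance surrogates).** Put $\kappa=p-1$ and $\lambda=\kappa/(2\Gamma)$. For $t=O(1)$ and $x\in\mathbb R^d$, define

$$
E_t^\pm(x)=\min_{z\in\Omega}\Big\{\|x-z\|_p^2+2\lambda\big(\pm(P(z)-t)\big)_+\Big\},\qquad U_t^\pm=\sqrt{E_t^\pm}.
$$

We prove four properties for the plus sign. Their counterparts for the minus sign follow by replacing $(P,t)$ with $(-P,-t)$.

*(a) $U_t^+$ is 1-Lipschitz and vanishes on $\Omega\cap\{P\le t\}$.*

It is a minimum of functions $x\mapsto(\|x-z\|_p^2+c)^{1/2}$ with $c\ge0$, each of which is 1-Lipschitz. For the second claim, take $z=x$.

*(b) On $\Omega$, we have $U_t^+\ge\min\{P-t-2\eta,\ \lambda\}$.*

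Let $\rho$ be the right side at $x$, and assume $\rho>0$. Fix $z\in\Omega$ and put $r=\|x-z\|_p$. If $r\ge\rho$, the objective is at least $\rho^2$. Otherwise (5) gives $P(z)-t\ge\rho-r$, so the objective is at least

$$
r^2+2\lambda(\rho-r)\ge r^2+(\rho+r)(\rho-r)=\rho^2.
$$

*(c) For $x\in\Omega$ and $|v|\le1$, we have $E_t^+(x+v)=E_t^+(x)+\langle q_x,v\rangle+O(|v|^p)$ with $|q_x|=O(1)$.*

Write $E=E_t^+$, $Q=\|\cdot\|_p^2$ and $\varphi=2\lambda(P-t)_+$. The uniform convexity inequality [Ball et al., 1994] states that

$$
\tfrac12\big(Q(w+v)+Q(w-v)\big)\ge Q(w)+(p-1)Q(v).
$$

Since $Q(v)\ge|v|^2$, the function $Q-\kappa|\cdot|^2$ is convex. By the choice of $\lambda$, the function $\varphi+\frac\kappa2|\cdot|^2$ is a maximum of two convex functions. Therefore

$$
\begin{aligned}
Q(x-z)+\varphi(z)+\kappa|x|^2={}&\big[Q(x-z)-\kappa|x-z|^2\big]\\
&+\big[\varphi(z)+\tfrac\kappa2|z|^2\big]+\tfrac\kappa2|2x-z|^2
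\end{aligned}\tag{6}
$$

is jointly convex in $(x,z)$. Minimizing over $z\in\Omega$ shows that $E+\kappa|\cdot|^2$ is convex.

Let $z^*$ be a minimizer at $x$, and put $q_x=\nabla Q(x-z^*)$. The gradient of $Q$ is homogeneous of degree one and $(p-1)$-Hölder on the unit sphere, hence $(p-1)$-Hölder on bounded sets. Using $z^*$ as a competitor gives

$$
E(x\pm v)\le E(x)\pm\langle q_x,v\rangle+C|v|^p.
$$

Convexity of $E+\kappa|\cdot|^2$ gives $E(x+v)\ge2E(x)-E(x-v)-2\kappa|v|^2$. Together these inequalities prove (c).

*(d) Given $x$ and $t$, a decoder can evaluate $E_t^+(x)$ to accuracy $\varepsilon^A$, for any constant $A$.*

By (6), the objective is convex in $z$. It is also $O(1)$-Lipschitz on $\Omega$, and it can be evaluated using the decoder for $P$.

Consider ternary search on a convex $O(1)$-Lipschitz function on $[0,1]$, with evaluation error $\zeta$. By convexity, discarding the outer third next to the larger reported value raises the minimum by at most $2\zeta$. After $k$ rounds, the minimum is therefore known to within $O(k\zeta+(2/3)^k)$.

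Partial minimization over a cube preserves convexity and the Lipschitz bound, so we can nest this search over the $d$ coordinates. It uses $O(k^d)$ evaluations and has error $O(k^d(\zeta+(2/3)^k))$. Taking $k=O(\log(1/\varepsilon))$ and $\zeta$ a sufficiently high power of $\varepsilon$ proves (d).

**Stage II (One function for each fold).** Fix a constant $a_0\ge\|P\|_\Omega$, put $a_j=2^{-j}a_0$, and define $u_j$ by (3). Then $u_j=w_j(P)$ for a 1-Lipschitz function $w_j:\mathbb R\to\mathbb R$.

Divide $[-a_0,a_0]$ into $2^j$ intervals of length $2a_j$. By induction, on the interval with center $t$ we have $w_j(y)=\omega_t(y-t)$. The signs $\omega_t\in\{\pm1\}$ alternate between consecutive intervals.

Let $j_0=O(1)$ be the least index with $a_{j_0}\le\lambda$. Let $J=O(\log(1/\varepsilon))$ be the least index with $a_J\le10\eta$. For small $\varepsilon$ we have $j_0<J$. Fix $j$ with $j_0\le j<J$.

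Define $\chi:[0,\infty)\to[0,\infty)$ by $\chi(0)=0$ and the following continuous derivative. It is 0 outside $[\eta,a_j-4\eta]$, equals 1 on $[2\eta,a_j-5\eta]$, and is linear on the two remaining intervals. Then $\chi$ is nondecreasing and 1-Lipschitz, and

$$
\chi(r)\ge\min\{r,a_j-4\eta\}-2\eta,\qquad \chi(r)=a_j-6\eta\ \text{ for }r\ge a_j-4\eta.\tag{7}
$$

For each center $t$, put $\Omega_t=\{x\in\Omega:|P(x)-t|<a_j+2\eta\}$. These relatively open sets cover $\Omega$. Define

$$
D_j=\omega_t\big(\chi(U_t^+)-\chi(U_t^-)\big)\quad\text{on }\Omega_t.\tag{8}
$$

*The definition is consistent.* Only sets with consecutive centers $t<t'$ can overlap. On their overlap, $P-t>a_j-2\eta$ and $t'-P>a_j-2\eta$. By (a), (b) and (7), the two formulas give $\omega_t(a_j-6\eta)$ and $-\omega_{t'}(a_j-6\eta)$, which agree.

*$D_j$ is regular.* Write $\chi(U_t^\pm)=\Psi(E_t^\pm)$ with $\Psi(e)=\chi(\sqrt e)$. Since $\Psi$ vanishes on $[0,\eta^2]$, its derivative is $O(\eta^{-1})$ and is $O(\eta^{-3})$-Lipschitz. By (c), each formula in (8) is regular with $\gamma=p-1$.

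Every $x\in\Omega$ has a center $t$ with $|P(x)-t|\le a_j$. Because $P$ is $O(1)$-Lipschitz, that center's formula applies at all points of $\Omega$ within distance $c\eta$ of $x$. So $D_j$ is regular.

*$D_j$ is 1-Lipschitz.* At each point, one of $U_t^\pm$ is zero, so the corresponding term in (8) vanishes nearby. The other term is 1-Lipschitz by (a). Since $\Omega$ is convex, this local bound holds globally.

*$D_j$ is decodable.* Evaluate $P(x)$ to accuracy $\eta$, and use this value to select a center $t$ with $x\in\Omega_t$. Then apply (d) and evaluate $\Psi$.

Finally, choose a center with $|P(x)-t|\le a_j$. If $u_j(x)\ne0$, then (a), (b) and (7) give

$$
\operatorname{sign}(u_j(x))\,D_j(x)\ge|u_j(x)|-6\eta.
$$

Lemma B.3(b) now yields small networks $\hat D_j$, for $j_0\le j<J$. They are $\Lambda$-Lipschitz on $\Omega$ with $\Lambda=1+O(\varepsilon)$, and they satisfy

$$
\operatorname{sign}(u_j)\,\hat D_j\ge|u_j|-7\eta.\tag{9}
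$$

All constants here are uniform in $j$.

**Stage III (Undoing the fine folds).** Set $v_J=0$. For $j=J-1,\dots,j_0$, define

$$
r_j=v_{j+1}+a_{j+1},\qquad v_j=\operatorname{clip}(\hat D_j,r_j).
$$

We claim that $v_j$ is $\Lambda$-Lipschitz, $|v_j|\le a_j$, and $|v_j-u_j|\le10\eta$ on $\Omega$. This holds for $j=J$.

Assume it for $j+1$. Then $0\le r_j\le a_j$ and $\big|r_j-|u_j|\big|\le10\eta$. The first two claims follow, since negation, minima and maxima preserve the Lipschitz bound. Where $u_j>0$, inequality (9) gives

$$
u_j-10\eta\le\min\{\hat D_j,r_j\}\le v_j\le r_j\le u_j+10\eta.
$$

The case $u_j<0$ is symmetric. Where $u_j=0$, we have $|v_j|\le r_j\le10\eta$. This proves the claim.

**Stage IV (Undoing the coarse folds).** By Lemma B.3(b), there is a small network $\hat P$ with $\|\hat P-P\|_\Omega\le\eta$. Put $e_{j_0}=10\eta$. For $j=j_0-1,\dots,0$, define $e_j=2e_{j+1}+\eta$ and

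$$
\hat D_j=w_j(\hat P),\qquad r_j=(v_{j+1}+a_{j+1}-e_{j+1}-\eta)_+,\qquad v_j=\operatorname{clip}(\hat D_j,r_j).
$$

Suppose that $v_{j+1}$ is $\Lambda$-Lipschitz and within $e_{j+1}$ of $u_{j+1}$. Since $|\hat D_j-u_j|\le\eta$,

$$
|u_j|-e_j\le r_j\le(|u_j|-\eta)_+\le|\hat D_j|.
$$

Thus $v_j=\operatorname{sign}(\hat D_j)\,r_j$. Wherever $r_j>0$, the signs of $\hat D_j$ and $u_j$ agree. It follows that $|v_j-u_j|\le e_j$.

For the Lipschitz bound, take $x,y\in\Omega$. If $\hat D_j(x)$ and $\hat D_j(y)$ have the same nonzero sign, then $|v_j(x)-v_j(y)|=|r_j(x)-r_j(y)|\le\Lambda\|x-y\|_p$. Otherwise $\hat D_j$ vanishes at some point $z$ of the segment $[x,y]$. Then $r_j(z)=0$, and

$$
|v_j(x)-v_j(y)|\le r_j(x)+r_j(y)\le\Lambda\big(\|x-z\|_p+\|z-y\|_p\big)=\Lambda\|x-y\|_p.
$$

Hence $v_0$ is $(1+O(\varepsilon))$-Lipschitz, and $\|v_0-f\|_\Omega\le11\cdot2^{j_0}\eta=O(\varepsilon)$. It consists of $O(J)$ small networks and $O(J)$ further ReLU operations. So it is small and satisfies (2). This completes the proof of Theorem 4.1. ∎

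### B.4 Lemmas for Decoding and Interpolation

**Proof of Lemma B.1.** The Gaussian average $H$ is entire. For each multi-index $\nu$,

$$
\partial^\nu H(w)=\tau^{-|\nu|}\,\mathbb E[F(w+\tau\xi)\,\mathrm{He}_\nu(\xi)],
$$

where $|\nu|$ is the total degree and the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_\nu(\xi)^2=\nu!$. This gives the derivative bounds. It also shows that, around any $w_0$, the Taylor coefficients of $H$ in the variable $(w-w_0)/\tau$ are uniformly $O(1)$.

If $\|w-w_0\|_\infty\le\tau/2$, truncation at degree $k$ has error $O\big(\sum_{j>k}(j+1)^d2^{-j}\big)$. Hence $k=O(\log(1/\varepsilon))$ gives any prescribed accuracy $\varepsilon^A$.

Cover $[-R,R]^d$ by a dyadic grid with spacing in $(\tau/4,\tau/2]$. At each of its $\tilde O(h^{-d})$ points, store these $\tilde O(1)$ coefficients to $O(\log(1/\varepsilon))$ bits. The decoder reads the coefficients at a nearest grid point and evaluates the polynomial. ∎

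**Proof of Lemma B.2.** By Whitney's extension theorem [Stein, 1970, Chapter VI], $f$ extends to a function $F$ on $\mathbb R^d$ with $\|F\|_{(s)}=O(1)$. Put $r=\lceil s\rceil$ and

$$
P(x)=\sum_{k=1}^r(-1)^{k+1}\binom rk\,\mathbb EF(x+kh\xi).
$$

Up to sign, $F-P$ is an expected $r$-th finite difference. Such a difference annihilates the Taylor polynomial of degree $r-1$, so $|F-P|=O(h^s\,\mathbb E|\xi|^s)=O(\varepsilon)$.

Averaging preserves the Lipschitz bound on $F$ and, for $s\ge2$, the one on $\nabla F$. Regularity and decodability follow from Lemma B.1. ∎

**Proof of Lemma B.3(a).** We use the decomposition into $3^d$ subgrids from Yarotsky [2018]. As in Kim et al. [2025], we compute a grid index with logarithmically many ReLUs before reading a table.

*Simulating the decoder.* We use the following result of Lu et al. [2021, Section 5]. For positive integers $W',L'$ and any bits $\theta_0,\dots,\theta_{(W'L')^2-1}$, some ReLU network of width $O(W')$ and depth $O(L')$ maps each index $i$ to $\theta_i$.

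Since $W^2L^2\ge h^{-d}$, a table read is therefore a small network. On binary inputs, AND and NOT are $(a+a'-1)_+$ and $1-a$. So a small network simulates the decoder on binary inputs. We clip each output bit to $[0,1]$, which changes nothing on those inputs.

*Finding a vertex.* Put $y=x/\delta$. The interpolant of the decoder's values $u(z)$, indexed by $z\in\{0,\dots,2^b\}^d$, is $\sum_zu(z)\phi(y-z)$, where

$$
\phi(v)=\big(1-\max\{0,v_1,\dots,v_d\}+\min\{0,v_1,\dots,v_d\}\big)_+.
$$

Note that $\phi(v)\le(1-\|v\|_\infty)_+$. It suffices to compute the part of the sum with $z\in c+3\mathbb Z^d$, for each $c\in\{0,1,2\}^d$. Define the gate

$$
\pi_c(y)=\min_i\big(1-\operatorname{dist}(y_i-c_i,3\mathbb Z)\big)_+.
$$

It is computed exactly with $O(b)$ ReLUs. To get the distance, start from $t=|y_i-c_i|$, apply $t\leftarrow|t-3\cdot2^j|$ for $j=b-1,\dots,0$, and output $\min\{t,3-t\}$.

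If $\pi_c(y)>0$, there is a unique $z=c+3k$ with $\|y-z\|_\infty<1$, and this $z$ belongs to the grid. To find it, start from $\rho_i=y_i-c_i$. For $j=b-1,\dots,0$, compute

$$
k_{ij}=\min\{1,(\rho_i-3\cdot2^j+2)_+\},\qquad \rho_i\leftarrow\rho_i-3\cdot2^jk_{ij}.
$$

When $\pi_c(y)>0$, induction shows that the $k_{ij}$ are exactly the binary digits of $k_i$. The final residual is then $\rho=y-z$. Consequently, for all $x\in\Omega$,

$$
\Phi_c(y):=\min\{\phi(\rho),\pi_c(y)\}=\sum_{z\in c+3\mathbb Z^d}\phi(y-z).
$$

*Multiplying exactly.* Feed the digits to the simulated decoder, which first forms $c+3k$. Let $o_\ell\in[0,1]$ be its output bits, with signed place values $\mu_\ell$. Compute

$$
\sum_\ell\mu_\ell\big(\Phi_c(y)+o_\ell-1\big)_+.
$$

If $\pi_c(y)>0$, all bits are exact and this equals $u(z)\phi(y-z)$. If $\pi_c(y)=0$, every term vanishes, whatever the simulated decoder outputs. Summing over $c$, and treating each output coordinate separately, proves (a). ∎

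**Proof of Lemma B.3(b).** Let $\delta$ be dyadic and comparable to a sufficiently high fixed power of $\varepsilon$. Apply (a) to a decoder for $G$ with accuracy $\delta^2$, and call the resulting network $g$.

Let $x$ be interior to a simplex. By regularity, the decoded value at each vertex $z$ of that simplex is

$$
G(x)+DG(x)(z-x)+O(\zeta),\qquad \zeta=\delta^2+\varepsilon^{-C}\delta^{1+\gamma}.
$$

Interpolation reproduces affine maps. Hence $|g(x)-G(x)|=O(\zeta)$ and $|Dg(x)-DG(x)|=O(\zeta/\delta)$. Both are at most $\varepsilon$ for our choice of $\delta$. ∎

### B.5 Proof of Corollary 4.2

Let $\mathcal G$ be the class of networks in the statement, and let $V$ be its pseudodimension. For bounded responses, the truncated least-squares estimator satisfies

$$
\mathbb E|\hat f(X)-f(X)|^2\le2\inf_{g\in\mathcal G}\mathbb E|g(X)-f(X)|^2+O\Big(\frac{V\log n}{n}\Big)
$$

[Györfi et al., 2002, Theorem 11.5]. By Theorem 4.1, the infimum is at most $\varepsilon^2$. The pseudodimension bound quoted in Appendix A gives $V=\tilde O(W^2L^2)=\tilde O(\varepsilon^{-d/s})$.

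With $\varepsilon=n^{-s/(2s+d)}$, both terms are $\tilde O(n^{-2s/(2s+d)})$. Truncation does not increase the Lipschitz constant. ∎
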